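\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large \textbf{The limiting spectral distribution in terms of the geometry of the spectral measure}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

Key words: random matrices, stationary random fields, limiting spectral distribution, singular spectral measure, rectifiability, Toeplitz and Hankel matrices, universality.

Mathematics Subject Classification (2020): 60B20, 60G60, 60G15. Secondary 28A75.

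\begin{center}
\bigskip\textbf{Abstract}
\end{center}

We study symmetric random matrices filled from a centered stationary Gaussian field on $\Z^2$ which need not have a spectral density. We prove that the empirical spectral distribution converges almost surely whenever the one-dimensional part of the spectral measure is rectifiable. Our formula for the limit contains both the known equation for fields with spectral density and the Toeplitz and Hankel laws. It follows that every centered, mean-square continuous, stationary Gaussian field on the plane has a limiting spectral distribution on almost every sampling lattice, and on every lattice if the field is isotropic. Exceptions do occur: there are ergodic Gaussian fields, i.i.d.\ along each row and along each column, for which no limit exists. We also prove that a centered square integrable function of Gaussian fields has the same asymptotic spectral distribution as the Gaussian field with the same covariances, provided the row and column spectral measures of the underlying fields vanish on sets of finite $1/2$-dimensional Hausdorff measure. The exponent $1/2$ is sharp.

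\section{Introduction}

This paper asks when a symmetric matrix filled from a stationary random field has a limiting spectral distribution, and what the limit is. For Gaussian fields with summable covariances, Khorunzhy and Pastur \cite{KP} described the limit by an equation for its Stieltjes transform. Anderson and Zeitouni \cite{AZ} treated dependence of finite range. Banna \textit{et al.} \cite{BMP} reduced the case of functions of independent and identically distributed (i.i.d.) variables to the Gaussian case; see Banna \textit{et al.} \cite{BDM} for a finer comparison under exponentially decaying dependence.

Later work removed all rates of decay. Chakrabarty \textit{et al.} \cite{CHS} proved that the limit exists for Gaussian fields whose spectral measure has no singular continuous component, and left the role of that component open. Peligrad and Peligrad \cite{PP} showed that the equation of \cite{KP} holds for Gaussian fields with an arbitrary spectral density, and for square integrable functions of an i.i.d.\ field. They suggested that regularity conditions of ergodic type, rather than weak dependence, account for the existence of the limit.

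A separate line of work concerns patterned matrices. Random Toeplitz and Hankel matrices have limits with unbounded support, whose moments are sums of volumes of polytopes (Bryc \textit{et al.} \cite{BDJ}, Hammond and Miller \cite{HM}). Variants appear in \cite{FL,BM,Mau}. These matrices also come from stationary fields, with spectral measures carried by lines. For the random plane wave the spectral measure is carried by a circle, and neither line of work applies.

In this paper we treat these cases together. We split an arbitrary spectral measure into three parts. The first lies over null sets of the coordinate axes and has no effect on the limit. The second is one-dimensional, and the third gives no mass to sets of finite length. For Gaussian fields, we prove that the limit exists if the second part is carried by countably many $C^1$ curves, and we compute it. The formula involves the slopes of these curves. Together with Besicovitch's projection theorem, this gives a limit for \emph{every} centered, mean-square continuous, stationary Gaussian field on $\R^2$, sampled on almost any lattice. On a given lattice the limit can fail to exist, even for an ergodic Gaussian field. Finally, we extend the universality theorem of \cite{BMP} to functions of Gaussian fields whose row and column spectral measures have dimension greater than $1/2$, and we show that universality can fail at dimension $1/2$.

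Section 2 contains the definitions and statements, Section 3 the proofs, and Section 4 the examples.

\section{Results}

We write $\T=\R/\Z$ and $e(t)=\exp(2\pi\mathrm{i}t)$. Lebesgue measure on $\T$ is $\lambda$, Hausdorff measure of dimension $s$ is $\mathcal H^s$, and \emph{length} means $\mathcal H^1$. The operator, Hilbert--Schmidt and trace norms of a matrix are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$, while $\|\cdot\|_2$ is an $\mathbb L_2$-norm. For a symmetric matrix $A$ of order $n$, let $F^A$ be its empirical spectral distribution and let $S_A(z)=n^{-1}\Tr(A-z)^{-1}$, $z\in\mathbb C^+$. Weak convergence is denoted by $\Rightarrow$.

Let $(X_{k,\ell})_{(k,\ell)\in\Z^2}$ be a real, centered, square integrable, strictly stationary field. Its spectral measure is the finite measure $\mu$ on $\T^2$ such that
\[
\E(X_{0,0}X_{k,\ell})=\int e(kx-\ell y)\,\mu(\mathrm dx,\mathrm dy).
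\]
It is \emph{even}, that is, invariant under $p\mapsto-p$. A \emph{profile} is a bounded Riemann integrable function $w:[0,1]^2\to\R$, extended by zero to $\R^2$. We study the symmetric matrices
\begin{equation}
(\X_n)_{k,\ell}=\frac1{\sqrt n}\Big(w\big(\tfrac kn,\tfrac\ell n\big)X_{k,\ell}+w\big(\tfrac\ell n,\tfrac kn\big)X_{\ell,k}\Big),\qquad1\le k,\ell\le n. \label{model}
\end{equation}
The two models of \cite{PP} are given by the \emph{triangular} profile $w(s,t)=\mathbf 1_{\{s>t\}}+\frac12\mathbf 1_{\{s=t\}}$ and by $w\equiv1$. The indicator of $(c,1]\times[0,c]$ gives the singular values of a rectangular block, and hence covers Gram matrices.

Call a subset of $\T^2$ \emph{thin} if it is contained in $(N\times\T)\cup(\T\times N)$ for some $N$ with $\lambda(N)=0$. Countable unions of thin sets are thin. Therefore there is a unique decomposition into even measures
\[
\mu=\mu_0+\mu_1+\mu_2,
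\]
where $\mu_0$ is carried by a thin set, $\mu_1$ vanishes on thin sets and is carried by a set of $\sigma$-finite length, and $\mu_2$ vanishes on thin sets and on sets of finite length. The two marginals of $\mu_1+\mu_2$ have even densities, which we denote by $f_1$ and $f_2$. We call $\mu_1$ the \emph{one-dimensional part} of $\mu$. Our condition is that it be rectifiable:
\begin{equation}
\mu_1\text{ is carried by countably many }C^1\text{ curves.} \tag{R}
\end{equation}

We now describe the limit under (R). For $i=1,2$ put $\mu_i^+=\mu_i$, and let $\mu_i^-$ be the image of $\mu_i$ under $(x,y)\mapsto(y,x)$. Disintegrate $\mu_i^\pm(\mathrm dx,\mathrm dy)=\mathrm dx\,\mu_i^\pm(x,\mathrm dy)$. Put $w^+=w$ and $w^-(s,t)=w(t,s)$.

An \emph{arc} is the graph, over a compact interval, of a $C^1$ diffeomorphism between two open intervals of $\T$. By Sard's lemma, the points of a $C^1$ curve with a horizontal or vertical tangent form a thin set. So $\mu_1^++\mu_1^-$ is carried by countably many arcs. Two arcs have the same slope at every non-isolated point of their intersection. Hence the slope $a(x,y)\ne0$ is well defined at all but countably many points of these arcs. We set $a=1$ elsewhere.

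Fix a partition $\pi$ of the \emph{steps} $1,\dots,2d$ into pairs $(j,m)$, $j<m$, and fix signs $\sigma\in\{+,-\}^{2d}$. A pair is \emph{straight} if $\sigma_m=-\sigma_j$ and \emph{twisted} otherwise. It is \emph{crossed} if another pair has exactly one step between $j$ and $m$. It is \emph{free} if it is straight and not crossed. We define a measure $P_{\pi,\sigma}$ on paths $(x_i,t_i)_{0\le i\le2d}$ in $\T\times\R$, one step at a time.

\begin{itemize}
\item The point $(x_0,t_0)$ is uniform on $\T\times[0,1]$.
\item At the first step $j$ of a pair, $t_j$ is uniform on $[0,1]$. The point $x_j$ is distributed according to $(\mu_1^{\sigma_j}+\mu_2^{\sigma_j})(x_{j-1},\cdot)$ if the pair is free, and according to $\mu_1^{\sigma_j}(x_{j-1},\cdot)$ otherwise.
\item At the second step $m$, put $a=a(x_{j-1},x_j)$. For a straight pair, discard the path unless $x_{m-1}=x_j$, and set
\begin{equation}
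x_m=x_{j-1},\qquad t_m=t_{j-1}+a\,(t_{m-1}-t_j). \label{straight}
\end{equation}
For a twisted pair, discard the path unless $x_{m-1}=-x_{j-1}$, and set
\begin{equation}
x_m=-x_j,\qquad t_m=t_j+a^{-1}(t_{m-1}-t_{j-1}). \label{twisted}
\end{equation}
\end{itemize}
Here $x_i$ is a frequency and $t_i$ is a matrix index divided by $n$. Each $x_i$ has an absolutely continuous distribution, so the choice of the disintegrations does not matter. If $f_1,f_2\le M$, then $P_{\pi,\sigma}$ has mass at most $M^d$.

\begin{theorem}
\label{main}Let $(X_{k,\ell})$ be a centered stationary Gaussian field whose spectral measure satisfies {\rm(R)}, and let $w$ be a profile. Then $F^{\X_n}\Rightarrow F$ a.s., where $F$ is nonrandom. If $f_1$ and $f_2$ are bounded, $F$ is the symmetric distribution determined by the moments
\begin{equation}
\int u^{2d}\,\mathrm dF(u)=\sum_{\pi,\sigma}\int\prod_{i=1}^{2d}w^{\sigma_i}(t_{i-1},t_i)\,\mathrm dP_{\pi,\sigma},\qquad d\ge1. \label{formula}
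\end{equation}
In general, $F$ is the weak limit, as $M\to\infty$, of the distributions which \eqref{formula} assigns to the restriction of $\mu_1+\mu_2$ to $\{f_1\le M\}\times\{f_2\le M\}$.
\end{theorem}

The fields in \cite{KP,CHS,PP} have $\mu_1=0$ and $\mu_2$ absolutely continuous. The Toeplitz and Hankel matrices of \cite{BDJ} have $\mu=\mu_1$, uniform on a line of slope $1$ or $-1$. In that case \eqref{straight} and \eqref{twisted} are the linear relations which define the polytopes of \cite{BDJ}. Theorem \ref{main} allows countably many curves, arbitrary integrable densities on them, and an arbitrary $\mu_2$, all at once.

Next we turn to non-Gaussian entries. Let $\xi^{1},\xi^{2},\dots$ be real centered fields on $\Z^2$ which are jointly Gaussian and jointly stationary. For a measurable $\Psi$, let
\begin{equation}
X_{k,\ell}=\Psi\big(\xi^{i}_{k+u,\ell+v};\ i\ge1,\ (u,v)\in\Z^2\big),\quad\E X_{0,0}=0,\quad\|X_{0,0}\|_2<\infty. \label{function}
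\end{equation}
Let $\G_n$ be the matrix \eqref{model} of the centered Gaussian field with the same covariances as $X$.

\begin{theorem}
\label{univ}Let $X$ be given by \eqref{function}. Assume that, for every $i$, both marginals of the spectral measure of $\xi^{i}$ vanish on sets of finite $\mathcal H^{1/2}$ measure. Then, for every profile and every $z\in\mathbb C^+$,
\begin{equation}
S_{\X_n}(z)-\E S_{\G_n}(z)\to0\quad\text{a.s.} \label{univeq}
\end{equation}
In particular, if the spectral measure of $X$ satisfies {\rm(R)}, the conclusion of Theorem \ref{main} holds for $X$.
\end{theorem}

Every i.i.d.\ field can be realized as a function of Gaussian white noise, so this contains the universality theorem of \cite{BMP} used in \cite{PP}. The hypothesis concerns single rows and single columns only. It holds whenever these have spectral densities, however strongly different rows depend on each other. In Section 4.3 we show that ``finite $\mathcal H^{1/2}$ measure'' cannot be replaced by ``zero $\mathcal H^{1/2}$ measure''.

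Lattice fields often arise by sampling. Let $(Z(u))_{u\in\R^2}$ be a centered, mean-square continuous, stationary Gaussian field, with $\E Z(0)Z(u)=\int e(u\cdot p)\Lambda(\mathrm dp)$. Part (a) of the next theorem makes no assumption on $\Lambda$.

\begin{theorem}
\label{plane}There is a Lebesgue null set $\mathcal N$ of directions, depending only on $\Lambda$, such that the following holds for every basis $\omega_1,\omega_2$ of $\R^2$ with directions outside $\mathcal N$, and for every profile.

{\rm(a)} The field $X_{k,\ell}=Z(k\omega_1+\ell\omega_2)$ satisfies {\rm(R)}, and $F^{\X_n}\Rightarrow F$ a.s., with $F$ as in Theorem \ref{main}.

{\rm(b)} If $\Lambda$ vanishes on sets of Hausdorff dimension at most $1/2$, the same is true for every centered square integrable field of the form
\[
X_{k,\ell}=\Psi\big(Z(k\omega_1+\ell\omega_2+u);\ u\in\mathbb Q^2\big).
\]

If $\Lambda$ is rotation invariant, one can take $\mathcal N=\emptyset$.
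\end{theorem}

Some condition on the one-dimensional part is needed. Let $\mathcal M$ be the set of even probability measures on $\T^2$ with both marginals equal to $\lambda$. It is compact and metrizable in the weak topology. A Gaussian field with spectral measure in $\mathcal M$ is ergodic, since the measure has no atoms. Each of its rows, and each of its columns, is an i.i.d.\ standard normal sequence.

\begin{theorem}
\label{nolimit}Let $w\ge0$ be a profile with $\int w>0$. There is a dense $G_\delta$ subset of $\mathcal M$ such that, for the Gaussian field with any spectral measure in this subset, the sequence $F^{\X_n}$ almost surely has no weak limit.
\end{theorem}

Thus (R) cannot be dropped from Theorem \ref{main}. Lifting such a measure to $[-\frac12,\frac12]^2$ shows that $\mathcal N$ cannot be dropped from Theorem \ref{plane}. We do not claim that (R) is necessary for an individual field to have a limit.

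Finally, when no curves are present, \eqref{formula} can be summed.

\begin{corollary}
\label{equation}Let $X$ be Gaussian or as in Theorem \ref{univ}, and assume $\mu_1=0$. Then the Stieltjes transform of $F$ at $z\in\mathbb C^+$ is $\iint g(x,s)\,\mathrm dx\,\mathrm ds$, where $g$ is the a.e.\ unique bounded measurable function from $\T\times[0,1]$ to $\mathbb C^+$ such that, almost everywhere,
\begin{equation}
g(x,s)=-\Big(z+\sum_{\sigma=\pm}\int_0^1\!\!\int w^\sigma(s,t)^2g(y,t)\,\mu_2^\sigma(x,\mathrm dy)\,\mathrm dt\Big)^{-1}. \label{dyson}
\end{equation}
\end{corollary}

By uniqueness, $g$ is even in $x$. It does not depend on $s$ if $w\equiv1$, or if $w$ is triangular and $\mu_2^+=\mu_2^-$. For fields with a spectral density these two cases give the equations of Theorems 2 and 1 of \cite{PP}.

\section{Proofs}

We first collect the tools. Throughout, $\eta=\im z$, and $C$ denotes constants which do not depend on $n$.

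\subsection{Preliminary considerations}

1. \textbf{Facts from geometric measure theory.}

\medskip

We use two results from Mattila's book \cite{Mat}.

(G1) For a finite Borel measure $\nu$ on a Euclidean space or a torus, the set where $\limsup_{r\to0}r^{-s}\nu(B(p,r))>0$ has $\sigma$-finite $\mathcal H^s$ measure (Theorem 6.9).

(G2) A Borel subset of $\R^2$ of $\sigma$-finite length is covered by countably many $C^1$ curves and one Borel set whose orthogonal projection onto almost every line through the origin is Lebesgue null. This is Besicovitch's theorem (Theorems 15.6, 15.21 and 18.1).

\bigskip

\noindent2. \textbf{Approximation and concentration.}

\medskip

The resolvent identity and the rank inequality (see \cite{BS}, Appendix A) give, for symmetric matrices of order $n$,
\begin{equation}
|S_A(z)-S_B(z)|\le\min\Big(\frac{\|A-B\|_{\rm tr}}{n\eta^2},\ \frac{\pi\operatorname{rank}(A-B)}{n\eta}\Big). \label{perturb}
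\end{equation}
For two sequences of random symmetric matrices put
\[
\mathcal D(A,B)=\E\limsup_n\frac{\|A_n-B_n\|_{\rm tr}}n+\limsup_n\E\frac{\|A_n-B_n\|_{\rm tr}}n.
\]
By \eqref{perturb}, each of the assertions ``$S_{A_n}-\E S_{A_n}\to0$ a.s.'', ``$\E S_{A_n}$ converges'' and ``$\E S_{A_n}-\E S_{B_n}\to0$'' is preserved under limits in $\mathcal D$. Moreover $\lim_n\E S_{A_n}$ is continuous with respect to $\mathcal D$.

Call a profile \emph{elementary} if it is a finite sum $\sum_r\phi_r(s)\chi_r(t)$ with $\phi_r,\chi_r\in C_c^\infty(0,1)$. Write $D_\phi=\operatorname{diag}(\phi(k/n))$, $\mathbf X^+=n^{-1/2}(X_{k,\ell})_{k,\ell\le n}$ and $\mathbf X^-=(\mathbf X^+)^T$. For an elementary profile,
\begin{equation}
\X_n=\sum_r\big(D_{\phi_r}\mathbf X^+D_{\chi_r}+D_{\chi_r}\mathbf X^-D_{\phi_r}\big). \label{elementary}
\end{equation}
Every profile is the a.e.\ limit of a uniformly bounded sequence of elementary ones.

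\begin{lemma}
\label{approx}{\rm(a)} If $X$ and $X'$ are jointly stationary, then $\mathcal D(\X,\X')\le4\|w\|_\infty\|X_{0,0}-X'_{0,0}\|_2$.

{\rm(b)} Replacing $w$ by a profile $w'$ moves $\X$ by at most $4\|w-w'\|_2\|X_{0,0}\|_2$ in $\mathcal D$.

{\rm(c)} If $X$ is Gaussian and $\mu$ is carried by a thin set, then $\mathcal D(\X,0)=0$.
\end{lemma}

\textbf{Proof.} Let $Y$ be stationary and square integrable, with invariant $\sigma$-field $\mathcal I$. For Riemann integrable $v$,
\[
n^{-2}\sum_{k,\ell\le n}v(k/n,\ell/n)Y_{k,\ell}^2\to\E(Y_{0,0}^2\mid\mathcal I)\int v\quad\text{a.s.}
\]
For the indicator of $[0,s]\times[0,t]$ this is the ergodic theorem (\cite{Kr}, Chapter 6). The general case follows by enclosing $v$ between step functions. Since $\|A\|_{\rm tr}\le\sqrt n\|A\|_{\rm HS}$, we obtain (a) and (b).

For (c), split $X$ into two Gaussian fields, each with a singular marginal. By symmetry and by (b), we may assume that the first marginal $\nu$ of $\mu$ is singular and that $w$ is elementary. Approximate the indicator of an even null set carrying $\nu$ in $\mathbb L_2(\nu+\lambda)$. This gives $p(x)=\sum_{|j|\le J}p_je(jx)$, with real $p_j$, such that $\int|1-p|^2\mathrm d\nu\le\varepsilon^2$ and $\sum p_j^2\le\varepsilon^2$. The field $X'_{k,\ell}=\sum_jp_jX_{k+j,\ell}$ satisfies $\|X_{0,0}-X'_{0,0}\|_2\le\varepsilon$. The matrix $(X'_{k,\ell})_{k,\ell\le n}$ is the product of a band matrix of Hilbert--Schmidt norm at most $\varepsilon\sqrt n$ and an $(n+2J)\times n$ block of $X$. From $\|AB\|_{\rm tr}\le\|A\|_{\rm HS}\|B\|_{\rm HS}$ and \eqref{elementary} we get $\mathcal D(\X',0)\le C_w\varepsilon\|X_{0,0}\|_2$. Now apply (a) and let $\varepsilon\to0$. $\square$

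\medskip

For a stationary field $h$, let $M_n(h)$ be the larger of the operator norms of the covariance matrices of $(h_{k,0})_{k\le n}$ and $(h_{0,\ell})_{\ell\le n}$. If the marginals $\nu,\nu'$ of its spectral measure have densities bounded by $M$, then $M_n(h)\le M$. In general,
\begin{equation}
M_n(h)\le Cn\sup_{|I|=1/n}(\nu+\nu')(I), \label{sieve}
\end{equation}
where $I$ runs over intervals. This is the large sieve inequality. To see it, let $p(x)=\sum_{k=1}^np_ke(kx)$, sum the bound $\sup_I|p|^2\le n\int_I|p|^2+2\int_I|pp'|$ over a partition of $\T$ into $n$ intervals, and use $\|p'\|_2\le2\pi n\|p\|_2$.

\begin{lemma}
\label{conc}We have $S_{\X_n}(z)-\E S_{\X_n}(z)\to0$ a.s.\ in each of the following cases.

{\rm(a)} $X_{k,\ell}=\Psi(h^1_{k,\ell},\dots,h^r_{k,\ell})$, where $\Psi$ is Lipschitz and the $h^i$ are jointly Gaussian, jointly stationary fields with $M_n(h^i)=O(\sqrt n)$.

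{\rm(b)} $X$ is any centered stationary Gaussian field.
\end{lemma}

\textbf{Proof.} (a) By the Cauchy--Schwarz inequality over the rows, the covariance matrix of all the variables $h^i_{k,\ell}$, $k,\ell\le n$, has norm $O(n^{3/2})$. By \eqref{perturb}, $S_{\X_n}(z)$ is a $C/n$-Lipschitz function of these variables. Gaussian concentration bounds the probability of a deviation $\varepsilon$ by $4\exp(-c\varepsilon^2\sqrt n)$, which is summable.

(b) Remove the spectral component $\mu_0$ by Lemma \ref{approx}(c). By Lemma \ref{approx}(a), the rest is approximated by its spectral projection onto $\{f_1\le M\}\times\{f_2\le M\}$. Part (a) applies to this projection. $\square$

\bigskip

\noindent3. \textbf{Matrices which are local in frequency.}

\medskip

Let $u_x=n^{-1/2}(e(kx))_{k\le n}$, and let $\mathbf T_n(\psi)=n\int\psi(x)u_xu_x^*\,\mathrm dx$ be the Toeplitz matrix of $\psi$. Since $\mathbf T_n(1)$ is the identity, $n^{-1}\Tr A=\int u_x^*Au_x\,\mathrm dx$. A \emph{multiplier} is a sequence of matrices
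\[
B=D_{\phi_0}\mathbf T_n(\psi_{1,n})D_{\phi_1}\cdots\mathbf T_n(\psi_{r,n})D_{\phi_r},\qquad r\ge0,
\]
where $\phi_i\in C_c^\infty(0,1)$, the $\psi_{i,n}$ are uniformly bounded, and $\psi_{i,n}\to\psi_i$ a.e. Its \emph{symbol} is $h(x,t)=\prod_i\psi_i(x)\prod_i\phi_i(t)$. Put $\kappa(v)=(1+|v|)^{-2}$. On $\T$, $|x|$ denotes the distance to $0$.

\begin{lemma}
\label{local}A multiplier satisfies $|u_y^*Bu_x|\le C\kappa(n|x-y|)$. For almost every $x$, whenever $v_n\to v$ and $v_n'\to v'$,
\begin{equation}
u_{x+v_n/n}^*\,B\,u_{x+v_n'/n}\to\int h(x,t)\,e((v'-v)t)\,\mathrm dt. \label{symbol}
\end{equation}
\end{lemma}

\textbf{Proof.} We have $u_y^*D_\phi u_x=n^{-1}\sum_k\phi(k/n)e(k(x-y))$. So for $r=0$ the bound follows from two summations by parts, and \eqref{symbol} is the convergence of Riemann sums. For the induction, write
\[
u_y^*B\,\mathbf T_n(\psi_n)D_\phi u_x=n\int\psi_n(x')\,(u_y^*Bu_{x'})(u_{x'}^*D_\phi u_x)\,\mathrm dx'.
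\]
The bound follows from $\kappa*\kappa\le C\kappa$. Apply Lebesgue's differentiation theorem to $\psi=\lim\psi_n$ and to the functions $\sup_{n\ge N}|\psi_n-\psi|$. It shows that, for almost every $x$ and all $R$,
\[
\int_{-R}^R|\psi_n(x+s/n)-\psi(x)|\,\mathrm ds\to0.
\]
Substituting $x'=x+s/n$, we find that the limit in \eqref{symbol} is $\psi(x)$ times the convolution of the Fourier transforms of $h(x,\cdot)$ and $\phi$. This is the Fourier transform of $\psi(x)h(x,\cdot)\phi$. $\square$

\subsection{Proof of Theorem \ref{main}}

We expand the moments by Wick's formula in the frequency variables. Consecutive frequencies must then agree up to $O(1/n)$. At that scale $\mu_2$ has too little mass to contribute except through free pairs, while each arc can be replaced by its tangent.

\medskip

\textbf{Step 1. We reduce the problem to a moment computation.}

In Steps 2--5 we assume that $\mu_0=0$, that $f_1,f_2\le M$, that $\mu_1$ is carried by finitely many arcs, and that $w$ is elementary. We prove there that $\E n^{-1}\Tr\X_n^{2d}$ converges to the right side of \eqref{formula}. Let us check that this suffices.

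The odd moments of $\E F^{\X_n}$ vanish. The right side of \eqref{formula} is at most $(2d-1)!!\,(4M\|w\|_\infty^2)^d$, so these moments determine a distribution $F$, and $\E F^{\X_n}\Rightarrow F$.

Now allow countably many arcs and any profile. Restrict $\mu_1$ to an increasing sequence of even finite unions of arcs, and approximate $w$ boundedly and a.e.\ by elementary profiles. The measures $\E F^{\X_n}$ are tight, because their second moments are bounded. So Lemma \ref{approx} shows that they converge, and that their limit is the weak limit of the approximating limits. The uniform moment bound shows that the moments converge as well.

The right side of \eqref{formula} also passes to the limit. The approximating path measures increase to $P_{\pi,\sigma}$, so dominated convergence applies once we know that each $(t_{i-1},t_i)$ has an absolutely continuous distribution. Given the frequencies, the $t_i$ are linear forms in the uniform variables. After each step, the current $t_i$ and the forms $t_{j-1}-at_j$ of the unfinished pairs are linearly independent. Indeed, a first step adds a new variable $t_j$ and replaces $t_{j-1}$ by $t_{j-1}-at_j$. A second step makes the invertible change $(t_{m-1},t_{j-1}-at_j)\mapsto(t_{m-1},t_m)$ and drops $t_{m-1}$. In both cases $t_{i-1}$ and $t_i$ are linearly independent, as required.

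Finally, Lemma \ref{approx}(a) removes the bound $M$, and Lemma \ref{approx}(c) restores $\mu_0$. By Lemma \ref{conc}(b), $S_{\X_n}$ converges a.s.\ to the Stieltjes transform of $F$ on a countable dense subset of $\mathbb C^+$. Hence $F^{\X_n}\Rightarrow F$ a.s.

\medskip

\textbf{Step 2. We write Wick's formula in frequency variables.}

From the definition of $\mu$, with $\mu^\sigma=\mu_1^\sigma+\mu_2^\sigma$,
\begin{align*}
\E(\mathbf X^\sigma\otimes\mathbf X^{-\sigma})&=n\int u_xu_y^*\otimes u_yu_x^*\ \mu^\sigma(\mathrm dx,\mathrm dy),\\
\E(\mathbf X^\sigma\otimes\mathbf X^{\sigma})&=n\int u_xu_y^*\otimes u_{-x}u_{-y}^*\ \mu^\sigma(\mathrm dx,\mathrm dy).
\end{align*}
Let $B_0,\dots,B_{2d}$ be multipliers with symbols $h_0,\dots,h_{2d}$. By Wick's formula,
\[
\E(B_0\mathbf X^{\sigma_1}B_1\cdots\mathbf X^{\sigma_{2d}}B_{2d})
\]
is a sum of matrices $W_n$. There is one for each pairing $\pi$ and each way of giving every pair $b=(j,m)$ a \emph{color} $\iota\in\{1,2\}$. The color selects the measure $\nu_b=\mu_\iota^{\sigma_j}$.

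To write $W_n$, attach to $b$ a point $p_b=(\alpha_j,\beta_j)\in\T^2$. Put $(\alpha_m,\beta_m)=(\beta_j,\alpha_j)$ if $b$ is straight, and $(\alpha_m,\beta_m)=(-\alpha_j,-\beta_j)$ if $b$ is twisted. In both cases
\begin{equation}
(\beta_j-\alpha_j)+(\beta_m-\alpha_m)=0. \label{conserve}
\end{equation}
With $\beta_0=\alpha_{2d+1}=x$, we have
\begin{equation}
V_n(x):=u_x^*W_nu_x=n^d\int\prod_{i=0}^{2d}u_{\beta_i}^*B_iu_{\alpha_{i+1}}\prod_b\nu_b(\mathrm dp_b), \label{V}
\end{equation}
and $n^{-1}\Tr W_n=\int V_n(x)\,\mathrm dx$. Call the numbers $|\alpha_{i+1}-\beta_i|$ \emph{gaps}. We claim that, uniformly in $x$, $n$ and $R\ge1$,
\begin{equation}
\begin{gathered}
|V_n(x)|\le C,\text{ and any part of \eqref{V} on which some gap}\\
\text{exceeds }R/n\text{ has modulus at most }CR^{-1/2}.
\end{gathered}\label{tail}
\end{equation}
Bound each factor by Lemma \ref{local} and write $\kappa=\kappa^{1/4}\kappa^{3/4}$. The powers $1/4$ supply the factor $R^{-1/2}$. Of the powers $3/4$, keep only $\kappa(n|\alpha_j-\beta_{j-1}|)^{3/4}$ for the first steps $j$. Note that $\beta_{j-1}$ depends only on $x$ and on pairs which begin before $j$. Integrate the pairs in decreasing order of $j$. Each contributes at most $CM/n$, which proves \eqref{tail}.

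\medskip

\textbf{Step 3. A term with a pair of color 2 which is not free is negligible.}

Let $b=(j,m)$ be such a pair. We show that $\int|V_n|\to0$. Arrange the steps on a cycle. Fix $R$, and let $\Sigma_n$ be the set of configurations of the $d$ points in which all cyclic gaps, including $|\alpha_1-\beta_{2d}|$, are at most $2R/n$. By \eqref{tail}, after integrating in $x$, it is enough to show that $\Sigma_n$ has product measure $o(n^{1-d})$.

Call two pairs \emph{neighbors} if they contain cyclically consecutive steps. On $\Sigma_n$, the point of a pair confines one coordinate of the point of any neighbor to an interval of length $4R/n$. Such a strip has measure $O(1/n)$. The graph of neighbors is connected. Hence, for every Borel set $A$,
\begin{equation}
\text{the measure of }\Sigma_n\cap\{p_b\in A\}\text{ is at most }Cn^{1-d}\nu_b(A). \label{tree}
\end{equation}

Suppose first that $b$ is not crossed, so that it is twisted. The steps between $j$ and $m$ are paired among themselves, and \eqref{conserve} gives $|\alpha_m-\beta_j|\le4dR/n$. Since $\alpha_m=-\alpha_j$, the point $p_b$ is within $O(1/n)$ of the line $x+y=0$. This line has finite length and is therefore $\nu_b$-null. So \eqref{tree} gives the claim.

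Suppose now that $b$ is crossed. For $\delta>0$ let
\[
A_n=\{p:\nu_b(B(p,6R/n))>\delta/n\}.
\]
By (G1), $\nu_b(A_n)\to0$, so \eqref{tree} disposes of the case $p_b\in A_n$. Removing $j$ and $m$ from the cycle leaves two nonempty runs of steps, and a crossing pair meets both. Thus the graph of neighbors remains connected without $b$, and the other $d-1$ points range over a set of measure $O(n^{2-d})$. Through the two steps adjacent to $j$, these points confine $p_b$ to a square of side $4R/n$. The part of this square outside $A_n$ has $\nu_b$-measure at most $\delta/n$. The total is at most $C\delta n^{1-d}$, and $\delta$ is arbitrary.

This step is akin to the suppression of crossings in the intrinsic freeness theory of Bandeira \textit{et al.} \cite{BBH}. On curves the crossings survive, and we compute them next.

\medskip

\textbf{Step 4. We compute the terms in which all pairs have color 1.}

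Let $P^x$ be the path measure of Section 2 with $x_0=x$, in which each pair $b$ uses the kernel of $\nu_b$. We prove that, for almost every $x$,
\begin{equation}
\begin{gathered}
V_n(x)\to\int\prod_{i=0}^{2d}h_i(x_i,t_i)\,\mathrm dP^x,\\
\text{and }(x_{2d},t_{2d})=(x_0,t_0)\quad P^x\text{-a.e.}
\end{gathered}\label{claim}
\end{equation}
For $d=0$ this is \eqref{symbol}. By multilinearity, we may assume that each $\nu_b$ is the image of a measure $\rho_b(\alpha)\,\mathrm d\alpha$ under $\alpha\mapsto(\alpha,T_b\alpha)$. Here the graph of $T_b$ is an arc over a compact interval $I_b$, and $\rho_b$ is bounded and vanishes outside $I_b$.

For $b=(j,m)$ put $T_j=T_b$ on $I_b$. Put $T_m=T_b^{-1}$ on $T_b(I_b)$ if $b$ is straight, and $T_m(\alpha)=-T_b(-\alpha)$ on $-I_b$ if $b$ is twisted. Then $\beta_i=T_i\alpha_i$ for every step $i$.

Let $E$ be the set of $x$ for which the orbit $x_0=x$, $x_i=T_ix_{i-1}$ is defined and satisfies $x_{m-1}=x_j$ for all straight pairs and $x_{m-1}=-x_{j-1}$ for all twisted pairs. If $x\notin E$, then $P^x=0$. In that case, by compactness, the largest gap in \eqref{V} is bounded below, and $V_n(x)\to0$ by \eqref{tail}.

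The maps $T_i$ and their inverses preserve null sets. Hence almost every $x\in E$ has the following properties: it is not isolated in $E$; each $x_{j-1}$ is a Lebesgue point of $\rho_b$; $a(x_{j-1},x_j)=T_b'(x_{j-1})$; and \eqref{symbol} holds for $B_i$ at $x_i$. Fix such an $x$. Let $c_0=1$, and let $c_i\ne0$ be the derivative of $T_i\circ\dots\circ T_1$ at $x$.

On $E$ we have $(x_{m-1},x_m)=(x_j,x_{j-1})$ for straight pairs and $(x_{m-1},x_m)=-(x_{j-1},x_j)$ for twisted pairs. Adding the increments gives $x_{2d}=x_0$. Since $x$ is not isolated in $E$, these identities can be differentiated at $x$. Thus $c_{2d}=1$ and
\begin{equation}
(c_{m-1},c_m)=\begin{cases}(c_j,c_{j-1})&\text{if }b\text{ is straight},\\-(c_{j-1},c_j)&\text{if }b\text{ is twisted}.\end{cases} \label{c}
\end{equation}

Substitute $\alpha_j=x_{j-1}+c_{j-1}v_b/n$ in \eqref{V}. Write $v_i=v_b$ for both steps $i\in b$, and $v_0=v_{2d+1}=0$. By \eqref{c}, for every step $i$ and uniformly for bounded $v$,
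\[
\alpha_i=x_{i-1}+c_{i-1}v_i/n+o(1/n),\qquad\beta_i=x_i+c_iv_i/n+o(1/n).
\]
The $T_i$ are Lipschitz, so gaps at most $R/n$ force $|v|\le CR$. By \eqref{tail}, large $v$ therefore contribute uniformly little. Using \eqref{symbol} and the Lebesgue points, we obtain
\[
V_n(x)\to\prod_b\rho_b(x_{j-1})|c_{j-1}|\int_{\R^d}\prod_{i=0}^{2d}\Big(\int h_i(x_i,t_i)\,e\big(c_it_i(v_{i+1}-v_i)\big)\mathrm dt_i\Big)\mathrm dv.
\]

Put $\tau_i=c_it_i$. The total phase is $\sum_bv_b(\tau_{j-1}-\tau_j+\tau_{m-1}-\tau_m)$. Replacing each $\tau_m$ by the corresponding bracket is a triangular change of variables with determinant $\pm1$. The symbols are smooth and compactly supported in $t$. So Fourier inversion leaves an integral over $\tau_0$ and the $\tau_j$ of the first steps, with
\begin{equation}
\tau_m=\tau_{m-1}+\tau_{j-1}-\tau_j\quad\text{for every pair}. \label{tau}
\end{equation}
By \eqref{c} and $a=c_j/c_{j-1}$, relation \eqref{tau} is exactly \eqref{straight} or \eqref{twisted}. It also gives $\tau_{2d}=\tau_0$, that is, $t_{2d}=t_0$.

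On returning to the variables $t_0$ and $t_j$, the accumulated Jacobian is
\[
\prod_b|c_{j-1}c_j|\Big/\prod_{i=0}^{2d}|c_i|.
\]
It equals $1$. Indeed, $\prod_{i=0}^{2d}c_i^2=\prod_{i=1}^{2d}|c_{i-1}c_i|$, and by \eqref{c} the two steps of a pair contribute equal factors to the last product. The kernel of $\nu_b$ at $x_{j-1}$ is $\rho_b(x_{j-1})\delta_{x_j}$, so \eqref{claim} follows.

\medskip

\textbf{Step 5. We integrate out the free pairs of color 2.}

We extend \eqref{claim} to the terms in which all pairs of color 2 are free, by induction on their number. Choose such a pair $b=(j,m)$ with no other inside it. The steps strictly between $j$ and $m$, with the multipliers $B_j,\dots,B_{m-1}$, form a term $W_n'$ covered by Step 4. Thus $V_n'(y)=u_y^*W_n'u_y$ converges boundedly and a.e.\ to the corresponding path integral $V'(y)$. Contracting the pair $b$ gives
\[
n\int u_xu_y^*W_n'u_yu_x^*\,\nu_b(\mathrm dx,\mathrm dy)=\mathbf T_n(\psi_n),\qquad\psi_n(x)=\int V_n'(y)\,\nu_b(x,\mathrm dy).
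\]
Both marginals of $\nu_b$ have bounded densities. So the $\psi_n$ are uniformly bounded and converge a.e.\ to $\psi(x)=\int V'(y)\nu_b(x,\mathrm dy)$. Therefore $B_{j-1}\mathbf T_n(\psi_n)B_m$ is a multiplier with symbol $h_{j-1}\psi h_m$, and we have a shorter term to which the induction hypothesis applies.

The same reduction takes place in the path integral. The inner path is closed by Step 4, so \eqref{straight} gives $(x_m,t_m)=(x_{j-1},t_{j-1})$. Integrating out the steps $j,\dots,m$ produces the factor $\psi(x_{j-1})$. This proves \eqref{claim}.

Now expand $\E n^{-1}\Tr\X_n^{2d}$ by \eqref{elementary}, discard the terms of Step 3, and integrate \eqref{claim} in $x$. The sum over colors gives $P_{\pi,\sigma}$. The sum over the indices $r$ turns the product of the symbols into $\prod_iw^{\sigma_i}(t_{i-1},t_i)$. This is \eqref{formula}. $\square$

\subsection{Proof of Theorem \ref{univ}}

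We approximate $X$ by polynomials and write each term of the diagram formula as a product of operators. Estimating a matrix-valued chaos through the norms of such ``flattenings'' is an idea of Haagerup and Pisier \cite{HP}; see also Bandeira \textit{et al.} \cite{BLNH}. The point here is that the non-Gaussian terms are controlled by single rows and columns.

\medskip

\textbf{Step 1. We reduce the problem to polynomials.}

Let $\mathfrak H$ be the Gaussian Hilbert space spanned by all the $\xi^i_{k,\ell}$. Each $h\in\mathfrak H$ generates a stationary field $(h_{k,\ell})$ under the shifts. Since $\sqrt{M_n}$ is a seminorm,
\[
\mathfrak H_0=\{h\in\mathfrak H:M_n(h)=o(\sqrt n)\}
\]
is a shift-invariant linear subspace. We claim that it is dense. Let $\nu$ be a marginal of the spectral measure of $\xi^i$. By (G1) and Egorov's theorem, there is an even set $J$ of nearly full $\nu$-measure on which $r^{-1/2}\nu(B(x,r))\to0$ uniformly. Choose $J'$ likewise for the other marginal. The spectral projection of $\xi^i_{0,0}$ onto $J\times J'$ is close to $\xi^i_{0,0}$, and it belongs to $\mathfrak H_0$ by \eqref{sieve}.

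Consequently $X_{0,0}$ is an $\mathbb L_2$-limit of Lipschitz functions of finitely many elements of $\mathfrak H_0$. Lemmas \ref{approx}(a) and \ref{conc}(a) give $S_{\X_n}-\E S_{\X_n}\to0$ a.s. It remains to prove
\begin{equation}
\E S_{\X_n}(z)-\E S_{\G_n}(z)\to0. \label{means}
\end{equation}
By the Wiener chaos decomposition and polarization, $X_{0,0}$ is also an $\mathbb L_2$-limit of finite sums $\sum_i\theta_iH_{q_i}(h^i)$. Here $H_q$ is the Hermite polynomial of degree $q\ge1$, and the $h^i$ are unit vectors in $\mathfrak H_0$. The Gaussian counterparts of $X$ and of such a sum can be coupled with the same joint covariances, hence at the same $\mathbb L_2$-distance. By Lemma \ref{approx}, we may assume that $X_{0,0}$ is such a sum and that $w$ is elementary.

\medskip

\textbf{Step 2. We remove a part of small rank.}

Let $\mathbf Y_i=n^{-1/2}(H_{q_i}(h^i_{k,\ell}))_{k,\ell\le n}$. The positive semidefinite matrices $\sum_i\E\mathbf Y_i\mathbf Y_i^T$ and $\sum_i\E\mathbf Y_i^T\mathbf Y_i$ have traces at most $Cn$. For $K\ge1$, let $Q$ and $Q'$ be their respective spectral projections onto $[0,K]$. These have corank at most $Cn/K$.

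In \eqref{elementary}, replace $\mathbf X^+=\sum_i\theta_i\mathbf Y_i$ by $Q\mathbf X^+Q'$, and $\mathbf X^-$ by the transpose of this matrix. Call the result $\widetilde\X_n$. Define $\widetilde\G_n$ in the same way, with the same projections. By \eqref{perturb}, the Stieltjes transforms change by at most $C/K$. So it suffices to prove \eqref{means} for $\widetilde\X_n$ and $\widetilde\G_n$, with $K$ fixed.

\medskip

\textbf{Step 3. We compare the moments.}

Fix $i$ and write $h=h^i$, $q=q_i$. For $r+s=q$ define an operator from $\R^n\otimes\mathfrak H^{\otimes s}$ to $\R^n\otimes\mathfrak H^{\otimes r}$ by
\[
A^{r,s}=n^{-1/2}\sum_{k,\ell\le n}E_{k\ell}\otimes h_{k,\ell}^{\otimes r}(h_{k,\ell}^{\otimes s})^*,
\]
where the $E_{k\ell}$ are the matrix units. We have $q!\,A^{0,q}(A^{0,q})^*=\E\mathbf Y_i\mathbf Y_i^T$ and $q!\,(A^{q,0})^*A^{q,0}=\E\mathbf Y_i^T\mathbf Y_i$. Hence
\begin{equation}
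\|QA^{0,q}\|\le\sqrt K,\qquad\|A^{q,0}Q'\|\le\sqrt K. \label{pure}
\end{equation}
For $r\ge1$, the Gram matrix of the vectors $h_{k,\ell}^{\otimes r}$ along one row or one column is an entrywise power of a correlation matrix. Entrywise multiplication by a correlation matrix does not increase the operator norm. So this Gram matrix has norm at most $M_n(h)$. If $r,s\ge1$, the Cauchy--Schwarz inequality gives, for $y=(y_k)$ and $y'=(y'_\ell)$,
\begin{align}
|\langle y,A^{r,s}y'\rangle|&\le n^{-1/2}\Big(\sum_k\sum_\ell\langle y_k,h_{k,\ell}^{\otimes r}\rangle^2\Big)^{1/2}\Big(\sum_\ell\sum_k\langle h_{k,\ell}^{\otimes s},y'_\ell\rangle^2\Big)^{1/2}\nonumber\\
&\le n^{-1/2}M_n(h)\,\|y\|\,\|y'\|. \label{mixed}
\end{align}
Thus $\|A^{r,s}\|\to0$ whenever $r,s\ge1$.

The moment $\E n^{-1}\Tr\widetilde\X_n^L$ is a finite linear combination of expected normalized traces. Each involves $L$ factors $Q\mathbf Y_iQ'$ or their transposes, separated by bounded diagonal matrices. Apply the diagram formula (\cite{J}, Theorem 3.12). Each factor is a vertex with $q_i$ legs. We sum over the pairings of all the legs in which no two legs of one vertex are paired, and each edge contributes the inner product of the Gaussian variables at its ends.

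For a given diagram, cut the cycle of vertices at any place. To a vertex with $r$ edges to earlier vertices and $s$ edges to later ones, assign the operator $(Q\otimes I)A^{r,s}(Q'\otimes I)$. For a transposed factor, take instead the adjoint of $(Q\otimes I)A^{s,r}(Q'\otimes I)$. Tensor this operator with the identity on one copy of $\mathfrak H$ for each edge passing over the vertex. The product of these $L$ operators and the diagonal matrices is an $n\times n$ matrix, and its normalized trace is the value of the diagram. The value is therefore bounded by the product of the operator norms.

Suppose some vertex is joined to two different vertices. Cut the cycle so that one of them precedes it and the other follows it. Then $r,s\ge1$ at that vertex, and the value tends to $0$ by \eqref{pure} and \eqref{mixed}.

In all the remaining diagrams the vertices are matched in pairs. Their sum is exactly Wick's formula for $\E n^{-1}\Tr\widetilde\G_n^L$. By \eqref{pure}, it is at most $(L-1)!!\,C^L$ in modulus, with $C$ independent of $L$ and $n$. So every subsequence has a further subsequence along which the moments of $\E F^{\widetilde\X_n}$ and $\E F^{\widetilde\G_n}$ converge to the same limits, and these limits determine a distribution. This proves \eqref{means}. $\square$

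\subsection{Proofs of the remaining results}

\textbf{Proof of Theorem \ref{plane}.} Let $\Lambda^*=\sum_{q\ge1}\Lambda^{*q}/q!$. The $q$-th Wiener chaos of $Z$ embeds in $\mathbb L_2(\Lambda^{\otimes q})$, where the shift by $u$ acts as multiplication by $e(u\cdot(p_1+\dots+p_q))$. Put
\[
\Phi(p)=(\omega_1\cdot p,\,-\omega_2\cdot p)\bmod1.
\]
In both (a) and (b), the spectral measure $\mu$ of $X$ is then absolutely continuous with respect to the image measure $\Phi_*\Lambda^*$.

Write $\Lambda^*=\Lambda'+\Lambda''$, where $\Lambda'$ is carried by a set of $\sigma$-finite length and $\Lambda''$ vanishes on such sets. By (G2), $\Lambda'$ is carried by $\Gamma\cup U$, where $\Gamma$ is a countable union of $C^1$ curves and the projection of $U$ is null outside a null set $\mathcal N_1$ of directions. If the direction of $\omega_1$ is not in $\mathcal N_1$, then $\Phi(U)$ is thin. The preimage under $\Phi$ of a set of finite length has $\sigma$-finite length, so $\Phi_*\Lambda''$ vanishes on sets of finite length. Hence $\mu_1$ is carried by $\Phi(\Gamma)$, and (R) holds. Theorem \ref{main} gives (a).

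For (b), we check the hypothesis of Theorem \ref{univ} for the fields $Z(k\omega_1+\ell\omega_2+u)$, $u\in\mathbb Q^2$. All of them have spectral measure $\Phi_*\Lambda$. By (G1), the set of points at which $\limsup_{r\to0}r^{-s}\Lambda(B(p,r))>0$ for every $s>1/2$ has dimension at most $1/2$. It is therefore $\Lambda$-null. It follows that $\Lambda$ is a countable sum of measures $\Lambda_i$ with
\[
\iint|p-p'|^{-s_i}\Lambda_i(\mathrm dp)\Lambda_i(\mathrm dp')<\infty\quad\text{for some }s_i\in(1/2,1).
\]
We use the standard energy argument (\cite{Mat}, Chapter 9). The average of $|\omega\cdot p|^{-s_i}$ over unit vectors $\omega$ is $C|p|^{-s_i}$. So, outside a null set $\mathcal N_2$ of directions, the projection of each $\Lambda_i$ has finite $s_i$-energy. Such a measure vanishes on sets of dimension less than $s_i$. This property survives scaling and reduction modulo $1$. Theorem \ref{univ} now gives (b), with $\mathcal N=\mathcal N_1\cup\mathcal N_2$.

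If $\Lambda$ is rotation invariant, rotating the basis changes neither $\Phi_*\Lambda$ nor $\Phi_*\Lambda^*$. Every basis has a rotation which avoids $\mathcal N$, so no basis is exceptional. $\square$

\bigskip

\textbf{Proof of Theorem \ref{nolimit}.} For $\mu\in\mathcal M$ write $\X_n=A+A^T$, where $A_{k,\ell}=n^{-1/2}w(k/n,\ell/n)X_{k,\ell}$. Then $\E\X_n^2\le2\E(AA^T+A^TA)\le4\|w\|_\infty^2I$. The noncommutative Khintchine inequality \cite{Bu} states that $\E\Tr\X_n^{2d}\le(2d-1)!!\,\Tr(\E\X_n^2)^d$. So all moments of $\E F^{\X_n}$ are bounded in $n$, and weak convergence implies convergence of
\[
s_n(\mu)=\E n^{-1}\Tr\X_n^6.
\]
Each $s_n$ is continuous on $\mathcal M$, being a polynomial in finitely many covariances. We exhibit two dense subsets of $\mathcal M$ on which the limits of $s_n$ are separated.

For $\mu\in\mathcal M$ the kernels $(\mu_1^\pm+\mu_2^\pm)(x,\cdot)$ are probability measures. Hence the terms of \eqref{formula} with $d=3$ in which all pairs are free add up to a number $s_*$ which depends only on $w$. If $\mu$ is absolutely continuous, all other terms vanish, and $s_n(\mu)\to s_*$. Convolution with even approximate identities shows that these measures are dense in $\mathcal M$.

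Next let $T$ be an interval exchange of $\T$, let $\nu$ be the image of $\lambda$ under $x\mapsto(x,Tx)$, and let $\mu_T\in\mathcal M$ be the average of $\nu$ and its image under $p\mapsto-p$. The measures $\mu_T$ are also dense, by the known argument for ``shuffles'' \cite{MST}. Given $\mu\in\mathcal M$ and a fine partition of $\T$ into intervals $I_i$, let $T$ translate a piece of $I_i$ of length $\mu(I_i\times I_j)$ into $I_j$, for all $i,j$. This is possible because both marginals of $\mu$ are $\lambda$.

The measure $\mu_T$ equals its one-dimensional part, satisfies (R), and has slope $1$. Consider the pairs $(1,4),(2,5),(3,6)$ with signs $(+,-,+,-,+,-)$. The paths with $x_1=x_3=Tx_0$ and $x_2=x_0$ have mass at least $1/8$ and are not discarded. For them $t_4=t_0+t_3-t_1$, $t_5=t_0+t_3-t_2$ and $t_6=t_0$. They contribute at least
\[
c=\frac18\int_{[0,1]^4}w(t_0,t_1)w(t_2,t_1)w(t_2,t_3)w(t_4,t_3)w(t_4,t_5)w(t_0,t_5)\,\mathrm dt_0\cdots\mathrm dt_3.
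\]
There is an interior continuity point $(s,t)$ of $w$ with $w(s,t)>0$. Taking $t_0,t_2$ near $s$ and $t_1,t_3$ near $t$ shows that $c>0$. All terms of \eqref{formula} are nonnegative, so $\lim_ns_n(\mu_T)\ge s_*+c$.

For every $N$, the two sets
\[
\bigcup_{n\ge N}\{s_n<s_*+c/3\},\qquad\bigcup_{n\ge N}\{s_n>s_*+2c/3\}
\]
are therefore open and dense. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. On it $s_n(\mu)$ diverges, so the tight sequence $\E F^{\X_n}$ has no weak limit. Hence $\E S_{\X_n}(z)$ diverges for some $z$. By Lemma \ref{conc}(b), $S_{\X_n}(z)$ diverges almost surely. $\square$

\bigskip

\textbf{Proof of Corollary \ref{equation}.} Write \eqref{dyson} as $g=-(z+\mathcal Kg)^{-1}$. The operator $\mathcal K$ preserves positivity and is symmetric with respect to Lebesgue measure on $\T\times[0,1]$. Every solution satisfies $|g|\le1/\eta$.

Suppose first that $f_1,f_2$ are bounded, so that $\mathcal K$ is bounded in the supremum norm. By Theorem 2.1 of \cite{AEK}, the equation then has a solution which, at each point $(x,s)$, is the Stieltjes transform of a probability measure supported in a fixed compact interval. Expanding the equation at infinity gives $g=-\sum_dg_dz^{-2d-1}$, where $g_0=1$ and $g_d=\sum_{i<d}g_{d-1-i}\mathcal Kg_i$. Since $\mu_1=0$, only the terms with all pairs free remain in \eqref{formula}. Splitting the path at the partner of step $1$ gives the same recursion. So $\int g$ is the Stieltjes transform of $F$.

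Now let $g,g'$ be solutions for two such operators $\mathcal K\ge\mathcal K'$, not necessarily bounded. Put $\delta=|g-g'|$ and $q=(\im g\,\im g')^{1/2}$. We have $g-g'=gg'(\mathcal Kg-\mathcal K'g')$ and $\im g/|g|^2=\eta+\mathcal K\im g$, and likewise for $g'$. With the Cauchy--Schwarz inequality, these give
\[
\frac\delta{|gg'|}\le\mathcal K'\delta+\eta^{-1}(\mathcal K-\mathcal K')1,\qquad\frac q{|gg'|}\ge\eta+\mathcal K'q.
\]
Hence $\delta(\eta+\mathcal K'q)\le q\,\mathcal K'\delta+\eta^{-2}(\mathcal K-\mathcal K')1$. All terms are integrable, because $\mu$ is finite. By the symmetry of $\mathcal K'$,
\[
\int|g-g'|\le\eta^{-3}\int(\mathcal K-\mathcal K')1.
\]
Taking $\mathcal K'=\mathcal K$ proves uniqueness. The same bound shows that the solutions for the truncated measures of Theorem \ref{main} converge in $\mathbb L_1$ as $M\to\infty$. Along a subsequence they converge a.e., and by dominated convergence the limit solves \eqref{dyson}. Its integral is the Stieltjes transform of $F$. $\square$

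\section{Examples}

\subsection{Toeplitz and Hankel matrices with dependent entries}

Let $(\zeta_k)$ be any centered stationary Gaussian sequence. Alternatively, let it be a centered square integrable stationary function of a Gaussian sequence whose spectral measure vanishes on sets of finite $\mathcal H^{1/2}$ measure. This includes all such functions of i.i.d.\ variables. Let $f$ be the density of the absolutely continuous part of the spectral measure of $\zeta$.

\begin{corollary}
The empirical spectral distributions of $n^{-1/2}(\zeta_{|k-\ell|})_{k,\ell\le n}$ and $n^{-1/2}(\zeta_{k+\ell})_{k,\ell\le n}$ converge a.s.\ to the law of $\sqrt{f(U)}\,\Theta$. Here $U$ is uniform on $\T$, and $\Theta$ is independent of $U$ and has, respectively, the Toeplitz or the Hankel law of \cite{BDJ}.
\end{corollary}

Indeed, take $X_{k,\ell}=\zeta_{k\mp\ell}$ and the triangular profile. The measure $\mu$ lives on the line $y=\pm x$, its singular part along that line is $\mu_0$, and both kernels of $\mu_1$ equal $f(x)\delta_{\pm x}$. Every frequency on a path is $x_0$ or $-x_0$, and $f$ is even. So, for bounded $f$, \eqref{formula} equals $\int f^d$ times its value for i.i.d.\ standard normal entries. The general case follows by truncation. Finite moving averages were treated by Maurya \cite{Mau}.

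\subsection{The random plane wave and its functions}

Let $\Lambda$ be the uniform probability measure on the circle of radius $R$ about the origin, so that $Z$ is the random plane wave. Let $\Psi(Z(0))$ be centered and square integrable, with Hermite expansion $\Psi=\sum_{q\ge1}\theta_qH_q$. By Theorem \ref{plane}, the field $\Psi(Z)$ has a limiting spectral distribution on every lattice. This applies to $Z$ itself and to the $\pm1$ matrix of its signs.

The data for \eqref{formula} are explicit. The spectral measure of $\Psi(Z)$ is $\sum_qq!\,\theta_q^2\Lambda^{*q}$, and the terms with $q\ge2$ are absolutely continuous. After sampling, these terms make up $\mu_2$. On the lattice $\Z^2$, with $R<1/2$ and $|x|<R$,
\[
\mu_1^\pm(x,\cdot)=\frac{\theta_1^2}{2\pi\sqrt{R^2-x^2}}\big(\delta_{\sqrt{R^2-x^2}}+\delta_{-\sqrt{R^2-x^2}}\big),\qquad a(x,y)=-\frac xy.
\]
If $\Psi$ is even, then $\theta_1=0$ and the limit is given by \eqref{dyson}.

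\subsection{Failure of universality at dimension $1/2$}

Let $\nu$ and $\nu'$ be the laws of $\sum_{j\ge1}\pm4^{-j}$ and $\frac12\sum_{j\ge1}\pm4^{-j}$, with independent fair signs. Each gives mass comparable to $\sqrt r$ to a ball of radius $r\le1$ centered in its support. In particular, both vanish on sets of zero $\mathcal H^{1/2}$ measure. Moreover $\nu*\nu'=\lambda$.

Let $\xi$ and $\xi'$ be independent Gaussian fields with spectral measures $\nu\times\nu$ and $\nu'\times\nu'$. Put $X_{k,\ell}=\xi_{k,\ell}\xi'_{k,\ell}$. The $X_{k,\ell}$ are uncorrelated with variance $1$. We show that \eqref{univeq} fails for the profile $\mathbf 1_{(1/2,1]\times[0,1/2]}$.

Let $A=n^{-1/2}(X_{k,\ell})_{k,\ell\le n}$. The eigenvalues of $\X_{2n}$ are, with both signs, the singular values of a copy of $A/\sqrt2$. So \eqref{univeq} would imply that $\E F^{AA^T}$ converges to the Marchenko--Pastur law, whose second moment is $2$.

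All moments of $\E F^{AA^T}$ are bounded in $n$. To see this, repeat Step 3 of Section 3.3 with $\xi_{k,\ell}\otimes\xi'_{k,\ell}$ in place of $h_{k,\ell}^{\otimes2}$, and without projections. These vectors are orthonormal, so the operators in \eqref{pure} have norm $1$. The operators in \eqref{mixed} are bounded, by \eqref{sieve}. Thus the second moments would have to converge to $2$.

On the other hand, put $\alpha_1=\widehat\nu(k-k')^2$ and $\alpha_2=\widehat\nu(\ell-\ell')^2$, and define $\beta_1,\beta_2$ in the same way from $\nu'$. Wick's formula gives
\[
\E\,n^{-1}\Tr(AA^T)^2=n^{-3}\sum_{k,k',\ell,\ell'}(\alpha_1+\alpha_2+\alpha_1\alpha_2)(\beta_1+\beta_2+\beta_1\beta_2).
\]
All terms are nonnegative. The terms $\alpha_1\beta_1=\mathbf 1_{\{k=k'\}}$ and $\alpha_2\beta_2=\mathbf 1_{\{\ell=\ell'\}}$ contribute $1$ each. Also,
\[
\sum_{k,k'\le n}\widehat\nu(k-k')^2=\iint\Big|\sum_{k\le n}e(k(x-x'))\Big|^2\nu(\mathrm dx)\nu(\mathrm dx')\ge cn^{3/2},
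\]
as one sees by restricting to $|x-x'|\le1/(4n)$. The same holds for $\nu'$. So the term $\alpha_1\beta_2$ contributes at least $c^2$, and the second moments stay above $2+c^2$. This contradiction shows that the exponent $1/2$ in Theorem \ref{univ} is sharp.

\end{document}
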